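\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Her}{\operatorname{Her}}
\newcommand{\Hom}{\operatorname{Hom}}
\newcommand{\rad}{\operatorname{rad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{Well-conditioned approximate spectral theorems over finite-dimensional real $*$-algebras, and a criterion for their $*$-ideals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
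Many matrix decompositions are normal forms, under unitary similarity, for self-adjoint matrices with entries in a $*$-ideal $I$ of a finite-dimensional real $*$-algebra $A$. We determine exactly which pairs $(A,I)$ have an approximate spectral theorem with blocks of bounded order, and we show that such a theorem is automatically well conditioned. The test is the solvability of one Sylvester equation whose coefficients are self-adjoint matrices of coprime orders. If the test is passed, every self-adjoint $n\times n$ matrix over $I$ of norm at most $1$ lies within $\eta$ of some $UDU^*$, where $D$ is block diagonal over $I$ with blocks of bounded order, and $U$ is unitary with $\|U\|\le(n/\eta)^C$. If it is failed, then in every prime order the matrices which split at all are nowhere dense. The test is passed by $I=A$ for every $A$, and by all the infinitesimal problems through which Gutin obtains the SVD and the Takagi decompositions. For $I=A$ we also find the optimal power of $1/\eta$ in the norms of the spectral projections: it is the nilpotency index of the radical or one less, and we say which. The main tool is a smoothed bound for generically finite semialgebraic condition numbers that can be detected on a bounded number of vectors.
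\end{abstract}

\section{Introduction}

This paper determines which spectral problems over finite-dimensional real $*$-algebras can be split into small blocks, up to a small error, by a well-conditioned unitary matrix.

The problems come from Gutin \cite{G22}. He noticed that several classic decompositions ask for the same thing, a normal form for a self-adjoint matrix under unitary similarity, and differ only in the $*$-algebra $A$ of scalars. The double numbers give the Jordan form. For the SVD and the Takagi and skew-Takagi decompositions, one adjoins an element $\delta$ with $\delta^2=0$ and admits only matrices whose entries are multiples of $\delta$. A decomposition is thus named by a pair $(A,I)$, where $I$ is a $*$-ideal of $A$ \cite{G23}. The aim is to let one numerical program serve for all such pairs. The thesis \cite{G26} pursues this in exact arithmetic and leaves rounding aside.

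For a general pair, two things go wrong. A self-adjoint matrix may not split into small blocks. When it does split, the unitary matrix may be enormous, because the unitary group is usually not compact. A numerical computation is allowed to perturb its input slightly, and we ask when this removes both obstacles. We prove the following.
\begin{itemize}
\item Matrices that split into blocks of bounded order are dense in every order if and only if $(A,I)$ passes a test involving a single Sylvester equation. In that case, for a matrix of order $n$ and norm at most $1$, a perturbation of size $\eta$ inside $I$ allows a unitary matrix of norm polynomial in $n/\eta$ (Theorem \ref{main}).
\item The test is passed when $I=A$, whatever the algebra and the involution. It is passed by every infinitesimal problem of \cite[\S5]{G22}, and it is preserved by tensoring with any finite-dimensional real $*$-algebra (Corollary \ref{list}).
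\item For $I=A$, the best power of $1/\eta$ in the norms of the spectral projections is an explicit integer read off from the radical (Theorem \ref{sharp}).
\end{itemize}

Some individual pairs have been studied closely. When $I=A=\C\oplus\C$ and the involution exchanges the factors, our question is Davies' approximate diagonalisation problem \cite{Dav}, solved by Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS}. The real case is treated in \cite{JSS,BGKS}, and general and definite matrix pencils in \cite{DDS1,DDS2}. Those papers use estimates made for the problem at hand and obtain explicit small exponents, which our general argument does not give. Exact spectral theorems are known over the dual numbers \cite{G20} and some other Clifford algebras \cite{G22}. Hoyos and Kileel \cite{HK} show that every matrix over $A$ has an SVD with nonnegative diagonal exactly when the involution is positive, which excludes all algebras with a radical.

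Our test adapts Kac's criterion for the splitting of a generic quiver representation \cite{Kac}. The harder part is the bound on the unitary matrix. We follow the familiar plan of comparing a condition number with the distance to a set of ill-posed inputs \cite{Wil} and then estimating the volume near that set \cite{Dem,BCL}. Semialgebraic geometry always provides such a comparison, but with an exponent that depends on $n$. Proposition \ref{smooth} removes this dependence for any condition number that can be detected on boundedly many vectors.

\subsection{Preliminary definitions}\label{prelim}

A \emph{$*$-algebra} $A$ is a finite-dimensional associative unital real algebra with an $\R$-linear involution. A \emph{$*$-ideal} is a two-sided ideal $I$ with $I^*=I$. For a matrix, $(X^*)_{ij}=(X_{ji})^*$. We write $\Her_n(I)$ for the self-adjoint $n\times n$ matrices with entries in $I$. A matrix $U\in M_n(A)$ is \emph{unitary} if $U^*U=1$.

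Let $J$ be the radical of $A$, and let $\ell\ge1$ be least with $J^\ell=0$. By \cite{Taft}, $A=S\oplus J$ for a semisimple subalgebra $S$ with $S^*=S$. We write $\bar X$ for the $S$-part of a matrix $X$ over $A$.

The classification of involutions and forms \cite{Sch} says that a semisimple $*$-algebra is a direct sum of \emph{$*$-simple factors} of the following kinds, where $\mathbb D\in\{\R,\C,\mathbb H\}$ and $\dagger$ is the conjugate transpose:
\begin{itemize}
\item $M_k(\mathbb D)$ with $x^*=g^{-1}x^\dagger g$, or $M_k(\C)$ with $x^*=g^{-1}x^Tg$, where $g$ is a direct sum of blocks $(\pm1)$, $(i)$ or $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$;
\item $M_k(\mathbb D)\oplus M_k(\mathbb D)$ with $(x,y)^*=(y^\dagger,x^\dagger)$.
\end{itemize}
We use two consequences. First, $\dagger$ commutes with $*$. Second, the identity of each factor is a sum of orthogonal self-adjoint idempotents, each of which is a sum of at most two primitive idempotents. The words ``self-adjoint'' and ``unitary'' refer to $*$ unless we mention $\dagger$.

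Give $A$ an inner product with $S\perp J$ and $\langle sx,y\rangle=\langle x,s^\dagger y\rangle$ for $s\in S$. The \emph{norm}, \emph{rank}, \emph{trace} and \emph{eigenvalues} of $X\in M_n(A)$ are those of the real linear operator $X$ on $A^n$. On $M_n(S)$ the norm is the $C^*$-norm for $\dagger$, and $\|\bar X\|\le\|X\|$. If $X=\sum_a X_a\,a$ with real matrices $X_a$, where $a$ runs over a basis of $A$, then $\|X\|$ and $\max_a\|X_a\|$ agree up to factors independent of $n$. In particular, $\|U^{-1}\|\le C\|U\|$ for unitary $U$.

The letters $C$ and $c$ denote positive constants which may change from line to line. They depend only on fixed data such as $A$ and $I$.

\section{Three small examples, and why the ideal matters}

Over the double numbers with the exchange involution, unitary similarity of self-adjoint matrices is ordinary similarity of real matrices \cite[\S2]{G22}. A Jordan block of order $n$ does not split. So a perturbation is needed to get small blocks.

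Over the dual numbers $\R[\varepsilon]/(\varepsilon^2)$ with the trivial involution, every self-adjoint matrix is unitarily diagonalisable \cite{G20}. However, for real $t\neq0$ the matrix
\[
\begin{pmatrix}0&\varepsilon\\ \varepsilon&t\end{pmatrix}
\quad\text{has the spectral projection}\quad
\begin{pmatrix}1&-\varepsilon/t\\ -\varepsilon/t&0\end{pmatrix}.
\]
The diagonalising matrices therefore blow up as $t\to0$. So a perturbation is needed to control the unitary matrix even when an exact theorem holds.

Finally, let $A=\R[x,y]/(x,y)^2$ with the trivial involution. On matrices $H_1x+H_2y$, unitary similarity is simultaneous orthogonal similarity of the real symmetric matrices $H_1$ and $H_2$. A generic pair has no nontrivial common invariant subspace, and small perturbations inside the ideal $(x,y)$ do not change that. Adding a small real diagonal matrix with distinct entries, on the other hand, makes the matrix diagonalisable. So the answer depends on where the perturbation may lie. For a decomposition like the SVD, only perturbations inside $I$ correspond to perturbations of the original data.

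\section{What we take a numerical spectral theorem to be, and when there is one}

\begin{definition}\label{nst}
The pair $(A,I)$ has a \emph{numerical spectral theorem} if there are constants $b$ and $C$ with the following property. For every $n$, every $H\in\Her_n(I)$ with $\|H\|\le1$ and every $0<\eta\le1/2$, there are a unitary $U\in M_n(A)$ and a block diagonal $D\in\Her_n(I)$, with blocks of order at most $b$, such that
\[
\|H-UDU^*\|\le\eta,\qquad \|U\|\le(n/\eta)^C .
\]
\end{definition}

The bound on $U$ means that $O(\log(n/\eta))$ bits per entry suffice to store $U$ and $D$ while keeping the errors in $UDU^*$ and $U^*U$ of order $\eta$.

\begin{definition}
Matrices $K\in\Her_p(I)$ and $K'\in\Her_q(I)$ are \emph{separated} if the Sylvester equation
\[
KY-YK'=F
\]
has a solution $Y\in A^{p\times q}$ for every $F\in I^{p\times q}$. The pair $(A,I)$ \emph{passes the Sylvester test} if there are separated matrices of some coprime orders $p,q\ge1$.
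\end{definition}

\begin{theorem}\label{main}
Let $I$ be a $*$-ideal of a finite-dimensional real $*$-algebra $A$.
\begin{enumerate}
\item If $(A,I)$ passes the Sylvester test, then it has a numerical spectral theorem. Moreover, if $G$ is a standard Gaussian element of $\Her_n(I)$, then with probability at least $9/10$ one can take $UDU^*=H+(c\eta/n)G$.
\item If $(A,I)$ fails the test and $n$ is prime, then the matrices unitarily similar to a direct sum of two smaller matrices are nowhere dense in $\Her_n(I)$.
\end{enumerate}
\end{theorem}

In particular, the first inequality of Definition \ref{nst} cannot always be met unless the second can be met with it.

For $I=A$ we can measure the conditioning exactly. Call a $*$-simple factor of $S$ \emph{definite} if $*=\dagger$ on it, and \emph{indefinite} otherwise. Let $u\in S$ be the sum of the identities of the indefinite factors. Put
\[
\gamma(A)=\begin{cases}\ell&\text{if }u(Ju)^{\ell-1}\ne0,\\ \ell-1&\text{otherwise.}\end{cases}
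\]
For $H\in M_n(A)$, let $\kappa(H)$ be the largest norm of a spectral (Riesz) projection of $H$ belonging to a single complex eigenvalue. Multiplicities are algebraic multiplicities on $A^n\otimes\C$.

\begin{theorem}\label{sharp}
Let $A$ be a finite-dimensional real $*$-algebra, and let $\gamma=\gamma(A)$.
\begin{enumerate}
\item For $0<\eta\le1/2$, every $H\in\Her_n(A)$ with $\|H\|\le1$ is within $\eta$ of some $H'\in\Her_n(A)$ whose eigenvalues have multiplicity at most $\dim A$ and which has $\kappa(H')\le C(n^8/\eta)^{\gamma}$.
\item For every $b$ and every $\gamma'<\gamma$ there is an $n$ with the following property. For all small $\eta$ there is an $H\in\Her_n(A)$ with $\|H\|\le1$ such that $\kappa(H')\ge\eta^{-\gamma'}$ for every $H'$ within $\eta$ of $H$ whose eigenvalues have multiplicity at most $b$.
\end{enumerate}
\end{theorem}

\begin{remark}
These theorems concern the conditioning of the problem, and we do not analyse any particular program. The exponent $C$ in Theorem \ref{main} is not explicit. The power of $n$ in Theorem \ref{sharp} is not claimed to be optimal.
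\end{remark}

\section{A list of pairs which pass the test}

We recall the construction of \cite[\S5]{G22}. Take a $*$-algebra $R$, an automorphism $\phi$ of $R$ and a sign $s$. The algebra $R[[\delta]]=R\oplus R\delta$ has $\delta^2=0$ and $\delta z=\phi(z)\delta$. One sets $(w+z\delta)^*=w^*+s\phi(z^*)\delta$, and we assume that this is an involution. Matrices over $R\delta$ are called \emph{infinitesimal}.

\begin{corollary}\label{list}
The following pairs have a numerical spectral theorem:
\begin{enumerate}
\item $(A,A)$, for every $*$-algebra $A$;
\item $(R[[\delta]],R\delta)$, for all $R$, $\phi$ and $s$ as above;
\item $(A\otimes B,I\otimes B)$, for every $*$-algebra $B$, provided that $(A,I)$ has one.
\end{enumerate}
\end{corollary}
\begin{proof}
For 1, take $K=(1)$ and $K'=(0)$. For 2, take $K=\left(\begin{smallmatrix}0&\delta\\ \delta^*&0\end{smallmatrix}\right)$ and $K'=(0)$, and use $\delta R=\delta^*R=R\delta$. For 3, Theorem \ref{main} gives separated matrices $K,K'$ over $I$ of coprime orders, and then $K\otimes1$ and $K'\otimes1$ are separated.
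\end{proof}

Item 3 is the form which overloading takes here: a numerical spectral theorem survives any extension of the scalars.

\begin{example}
Let $R=B\oplus B$, let $\phi$ exchange the factors, and let $s=1$. An infinitesimal self-adjoint matrix is $(M,M^*)\delta$, and unitary similarity sends $M$ to $U_1MU_2^*$. So square matrices over any $*$-algebra $B$ have an approximate SVD, with a middle factor made of bounded blocks and unitary factors of polynomial norm.
\end{example}

\begin{example}
Let $A$ have a basis consisting of orthogonal idempotents $e_1,\dots,e_4$ with sum $1$, together with $b_1,b_2,b_1^*,b_2^*$. Let $e_1^*=e_1$, $e_2^*=e_2$, $e_3^*=e_4$ and $b_i=e_ib_ie_3$. Let the last four basis elements span an ideal $I$ with $I^2=0$. A self-adjoint matrix over $I$ is a pair of real square matrices $(B_1,B_2)$. Unitary similarity sends it to $(U_1B_1P,U_2B_2P)$, with $U_i$ orthogonal and $P$ invertible. This is the problem solved by the generalised SVD. It passes the test with $K=(b_1+b_1^*)$ and $K'=(b_2+b_2^*)$, since $Y=\sum y_je_j$ gives
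\[
KY-YK'=y_3b_1+y_1b_1^*-y_2b_2-y_4b_2^*.
\]
\end{example}

\section{The few-vectors method for bounding condition numbers}

Fix an integer $m$ and $m$ signs. Let $V_n$ be the space of tuples $X=(X_1,\dots,X_m)$ of real $n\times n$ matrices with $X_a^T=\pm X_a$ according to these signs. It carries the Frobenius norm $|X|$. Choosing a basis of $I$ made of self-adjoint and skew-adjoint elements identifies $\Her_n(I)$ with such a space, and this defines the Gaussian in Theorem \ref{main}. We use the basic properties of semialgebraic sets \cite{BCR} freely.

\begin{definition}
Consider a condition on $X\in V_n$, some real variables $t$, and some vectors $v_i\in\R^n$. It is \emph{local} if it can be put in this form: there exist further vectors $v_i$ such that $t$, together with the Gram matrix of all the vectors $v_i$ and $X_av_i$, lies in a given semialgebraic set. Neither the number of vectors nor the set may depend on $n$.

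A matrix $Y$ which depends on $X$ and $t$, and consists of a fixed number of $n\times n$ blocks, is \emph{local} if the conditions $w=Yv$ and $w=Y^Tv$ are local.
\end{definition}

Local conditions are closed under ``and'', ``or'', and existential quantification over real numbers and vectors. A linear relation among the $v_i$ and $X_av_i$ is local, because it says that a squared length is zero. It follows that local matrices are closed under linear combinations, products, transposition, and extracting or assembling blocks. If $Y$ is local, then so is the orthogonal projection $\Pi$ onto its kernel. Indeed, $w=\Pi v$ means that $Yw=0$ and $v-w=Y^Tv'$ for some $v'$.

We need a theorem of Grigoriev and Pasechnik \cite{GP}: if the components of $Q:\R^N\to\R^k$ have degree at most $2$, and $P$ is a polynomial of degree $d$ on $\R^k$, then the zero set of $P\circ Q$ has at most $(dN)^{O(k)}$ connected components.

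\begin{lemma}\label{lines}
Let $\Omega(X,t)$ be a local condition. For each $t$ and each line in $V_n$, the points $X$ of the line at which $\Omega(X,t)$ holds form at most $Cn^C$ intervals.
\end{lemma}
\begin{proof}
Write the line as $X+sX'$ with $s\in\R$. The semialgebraic set defining $\Omega$ is a projection of the zero set of one polynomial, which involves a fixed number of extra variables $y$. Each entry of the Gram matrix is a fixed polynomial in $s$ and the numbers $\langle Yv_i,Y'v_j\rangle$, where $Y$ and $Y'$ range over $1$, the $X_a$ and the $X'_a$.

These numbers, together with $s$ and $y$, form a map $Q$ of degree at most $2$ in $O(n)$ variables, with a bounded number of components. Our set is therefore the image, under the coordinate $s$, of the zero set of some $P\circ Q$ with $P$ of bounded degree. Apply the theorem just quoted.
\end{proof}

\begin{proposition}\label{smooth}
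Let $\Omega(X,t)$ be a local condition with one real variable $t$, let $L>0$, and put
\[
f(X)=\sup\bigl(\{t:\Omega(X,t)\}\cup\{0\}\bigr).
\]
There are $C,\theta>0$, depending only on $\Omega$ and $L$, with the following property. Suppose that $f$ is finite on a dense subset of $V_n$. Let $X=X^0+\sigma G$, where $X^0\in V_n$, $0<\sigma\le1$ and $G$ is standard Gaussian. Then for all $t\ge1$,
\[
\mathbb P\bigl(\max_a\|X_a\|\le L\text{ and }f(X)>t\bigr)\le \frac{Cn^C}{\sigma\,t^{\theta}} .
\]
\end{proposition}
\begin{proof}
Let $\Omega$ involve $k$ vectors, and put $k'=(m+1)k$. We assume $n\ge k'$. Each of the finitely many smaller $n$ is handled by the same argument, with $n$ in place of both dimensions $k$ and $k'$.

\paragraph{Passing to a set which does not depend on $n$:}
Let $\mathcal H$ be the space of $m$-tuples $h$ of $k'\times k$ matrices whose upper $k\times k$ parts have the prescribed symmetries. Say that $X$ \emph{contains} $h$ if, in some orthonormal basis of $\R^n$, the first $k$ columns of each $X_a$ consist of $h_a$ with zeros below it. Let $\mathcal K$ be the set of $(h,t)$, with all $\|h_a\|\le L$ and $t\ge1$, for which some vectors $v_i\in\R^k\subseteq\R^{k'}$ and their images $h_av_i$ satisfy the Gram condition of $\Omega$. This set is semialgebraic and independent of $n$. We have three facts.
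\begin{enumerate}
\item[(i)] If all $\|X_a\|\le L$ and $\Omega(X,t)$ holds with $t\ge1$, then $X$ contains some $h$ with $(h,t)\in\mathcal K$. To see this, choose the basis so that its first $k$ vectors span a space $W$ containing the $v_i$, and its first $k'$ vectors span a space containing every $X_aW$.
\item[(ii)] If $X$ contains $h$ and $(h,t)\in\mathcal K$, then $\Omega(X,t)$ holds.
\item[(iii)] If $X$ contains $h$, and $h'\in\mathcal H$, then some $X'\in V_n$ with $|X-X'|\le\sqrt2\,|h-h'|$ contains $h'$. To get it, overwrite the first $k$ columns and rows.
\end{enumerate}

\paragraph{Large values of $f$ occur only near a null set:}
Let $\mathcal K_\infty$ be the set of limits of sequences $h^j$ with $(h^j,t_j)\in\mathcal K$ and $t_j\to\infty$. It is compact and semialgebraic. If it is empty, then $t$ is bounded on $\mathcal K$, and the result follows from (i). Otherwise, consider
\[
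\omega(t)=\sup\{\dist(h,\mathcal K_\infty):(h,t')\in\mathcal K,\ t'\ge t\}.
\]
This function is bounded and semialgebraic, and it tends to $0$ by compactness. Hence $\omega(t)\le Ct^{-\theta}$ for some $\theta>0$.

Let $\Sigma\subseteq V_n$ be the closed set of tuples which contain an element of $\mathcal K_\infty$. By (i) and (iii), the event in the proposition implies
\begin{equation}\label{near}
\dist(X,\Sigma)<Ct^{-\theta}.
\end{equation}
By (ii) and (iii), $f$ is unbounded in every neighbourhood of every point of $\Sigma$. But $f$ is semialgebraic and finite on a dense set, so it is finite and continuous outside a closed semialgebraic set of lower dimension. Thus $\Sigma$ has measure zero.

\paragraph{The condition $\dist(X,\Sigma)\le r$ is local:}
Take orthonormal vectors $w_1,\dots,w_{k'}$ and $h\in\mathcal K_\infty$. Put $y_{ai}=\sum_j(h_a)_{ji}w_j-X_aw_i$ for $i\le k$. The least change to $X$ which makes it contain $h$ in a basis beginning with the $w_j$ has squared norm
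\[
2\sum_{a}\sum_{i\le k}|y_{ai}|^2-\sum_a\sum_{i,j\le k}\langle y_{ai},w_j\rangle^2 .
\]
So $\dist(X,\Sigma)\le r$ holds exactly when this quantity is at most $r^2$ for some such $w_j$ and $h$. That is a local condition on $(X,r)$.

\paragraph{The neighbourhoods of $\Sigma$ have small measure:}
Let $g=\min(\dist(\cdot,\Sigma),r)$. By Lemma \ref{lines}, each set $\{g\le r'\}$ with $r'<r$ meets each line in at most $Cn^C$ intervals. By the one-dimensional coarea formula, the total variation of $g$ along any line is at most $Cn^Cr$.

Take orthonormal coordinates on $V_n$. The coordinates of $X$ are independent and have densities at most $1/\sigma$, so $\mathbb E|\partial_jg(X)|\le Cn^Cr/\sigma$. Also $|\nabla g|=1$ almost everywhere on $\{0<\dist(\cdot,\Sigma)<r\}$. Since $\Sigma$ is null and there are at most $mn^2$ coordinates,
\[
\mathbb P(\dist(X,\Sigma)<r)\le\sum_j\mathbb E|\partial_jg(X)|\le Cn^Cr/\sigma .
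\]
Together with \eqref{near}, this proves the proposition.
\end{proof}

\section{Proving that the Sylvester test decides the question}

For $H\in\Her_n(I)$, let $A^n_H$ denote $A^n$ as a right module over the polynomial ring $A[x]$, with $x$ acting as $H$. Its endomorphism algebra is
\[
E=\{T\in M_n(A):TH=HT\},
\]
which is closed under $*$. A \emph{splitting} is a family of nonzero self-adjoint idempotents $Q_i\in M_n(A)$ with $\sum Q_i=1$ and $Q_iQ_j=0$ for $i\neq j$. It has at most $n\dim A$ members.

We first show that the test makes the summands of a generic $A^n_H$ small. We then find a splitting in $E$ of polynomial norm, and finally turn it into a unitary matrix.

\begin{lemma}\label{derivative}
Fix a partition of $n$ into blocks. Consider the map $(U,D)\mapsto UDU^*$ into $\Her_n(I)$, where $U$ is unitary and $D=\bigoplus D_i\in\Her_n(I)$ is block diagonal. Its derivative at $(U,D)$ is surjective if and only if $D_i$ and $D_j$ are separated for all $i<j$.
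\end{lemma}
\begin{proof}
By equivariance we may take $U=1$. The derivative is $(Y,\dot D)\mapsto YD-DY+\dot D$, where $Y^*=-Y$. The term $\dot D$ supplies exactly the diagonal blocks. The blocks $Y_{ij}$ with $i<j$ are arbitrary, and the $(i,j)$ block of the image is $Y_{ij}D_j-D_iY_{ij}$.
\end{proof}

\begin{lemma}\label{small}
If $(A,I)$ passes the Sylvester test, there is a $\beta$ such that, for every $n$ and almost every $H\in\Her_n(I)$, all indecomposable summands of $A^n_H$ have real dimension at most $\beta$.
\end{lemma}
\begin{proof}
Write $p\perp q$ if there are separated matrices of orders $p$ and $q$. Taking adjoints shows that this relation is symmetric. Being separated is a Zariski open condition, so if $p\perp q$ and $p\perp q'$, one matrix $K$ serves for both. Taking the direct sum of its two partners gives $p\perp(q+q')$.

Let $p\perp q$ with $p,q$ coprime, and put $n_0=pq$. Repeated addition gives $n_0\perp p$ and $n_0\perp q$. Every $r\ge n_0$ is a sum of copies of $p$ and $q$, so $n_0\perp r$ for all $r\ge n_0$.

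We take $\beta=4n_0\dim A$, and may assume $n\ge n_0$. Write $n=n_0+\dots+n_0+r$ with $n_0\le r<2n_0$. Generic blocks of these orders are pairwise separated. By Lemma \ref{derivative}, the matrices unitarily similar to such a direct sum contain a nonempty open subset $\mathcal O$ of $\Her_n(I)$.

Consider the $H\in\Her_n(I)\otimes\C$ whose module is a direct sum of modules of complex dimension at most $2n_0\dim A$. This property asserts the existence of suitable idempotents commuting with $H$, so it defines a constructible set. The set contains $\mathcal O$, which is Zariski dense. It therefore contains a nonempty Zariski open set, and so contains almost every real $H$.

Let $Z$ be an indecomposable summand of $A^n_H$ for such a real $H$. Its endomorphism algebra modulo the radical is $\R$, $\C$ or $\mathbb H$, so $Z\otimes\C$ has at most two indecomposable summands. By the Krull--Schmidt theorem each has dimension at most $2n_0\dim A$. Hence $\dim Z\le\beta$.
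\end{proof}

\begin{lemma}\label{split}
Let $(A,I)$ pass the test, and let $\beta$ be as above. Let $H\in\Her_n(I)$ have $\|H\|\le1$, let $0<\eta\le1/2$, and put $H'=H+(c\eta/n)G$. With probability at least $9/10$, we have $\|H'-H\|\le\eta$ and $H'$ commutes with a splitting whose members have rank at most $4\beta$ and norm at most $(n/\eta)^C$.
\end{lemma}
\begin{proof}
An $A[x]$-module of dimension $d\le\beta$ is given by a fixed number of real $d\times d$ matrices. Indecomposability and isomorphism are semialgebraic conditions on these. A semialgebraic equivalence relation has a semialgebraic set of representatives \cite[Ch.~6, (1.2)]{vdD}. So there is a semialgebraic set $\mathcal Z$ containing exactly one copy of each indecomposable module of dimension at most $\beta$.

In the next two steps, $H'$ is any matrix satisfying the conclusion of Lemma \ref{small}. Let $E$ be its commutant. Only finitely many $Z\in\mathcal Z$ occur as summands of $A^n_{H'}$, and they index the simple factors of $E/\rad E$. For such a $Z$, let $E_Z$ be the span of the products $\iota\pi$ with $\iota\in\Hom(Z,A^n_{H'})$ and $\pi\in\Hom(A^n_{H'},Z)$. This is an ideal of $E$ whose image in $E/\rad E$ is the simple factor indexed by $Z$. So the image of $E_Z+E_Z^*$ is a $*$-simple factor, which we call $F_Z$.

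\paragraph{A local formula for a generic self-adjoint element of $E_Z+E_Z^*$:}
Let $d=\dim Z$, and identify $A^n$ with $(\R^n)^{\dim A}$ by an orthonormal basis of $A$. List a map $\iota$ by its $d$ columns and a map $\pi$ by its $d$ rows. The two spaces of homomorphisms become subspaces of $(A^n)^d$. Each is the kernel of a block matrix whose blocks are combinations of $1$ and the coordinates $H'_a$, with coefficients polynomial in $Z$. So the orthogonal projections $\Pi$ and $\Pi'$ onto these two subspaces are local matrices, with $Z$ among the real variables.

Let $\Gamma$ be an auxiliary real matrix of order $\beta n\dim A$. We append the symmetric and skew-symmetric parts of its $n\times n$ blocks to our tuple of matrices. Let $\Gamma_d$ be its leading submatrix of order $dn\dim A$. View $\Pi\Gamma_d\Pi'$ as a $d\times d$ array of operators on $A^n$, and let $T_Z$ be the sum of its $d$ diagonal entries.

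This sum takes the outer product of the lists of $\iota$ and $\pi$ to $\iota\pi$. Hence $\Gamma\mapsto T_Z$ is a linear map onto $E_Z$. It follows that
\[
B_Z=T_Z+T_Z^*
\]
depends linearly on $\Gamma$ and runs over all self-adjoint elements of $E_Z+E_Z^*$. The blocks of $T_Z^*$ are fixed combinations of transposed blocks of $T_Z$, so $B_Z$ is a local matrix.

\paragraph{The spectral projections of $B_Z$ at nonzero eigenvalues have small rank:}
The characteristic polynomial of an element of $E$ depends only on its class modulo $\rad E$, as one sees by filtering $A^n$ by the powers of $\rad E$. That of $B_Z$ is therefore a fixed power of $x$ times a monic polynomial $\chi$ of fixed degree, contributed by $F_Z$. Consider the condition that $\chi(0)\ne0$ and that no root of $\chi$ has multiplicity above $2\beta$. It is Zariski open in $\Gamma$.

The condition can be met. By Section \ref{prelim}, the identity of $F_Z$ is a sum of orthogonal self-adjoint idempotents $f_1,f_2,\dots$, each a sum of at most two primitive ones. Primitive idempotents of $E$ have rank at most $\beta$, so a self-adjoint lift of $\sum_j jf_j$ will do. The condition thus holds for almost every $\Gamma$, simultaneously for all the summands $Z$.

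Take such a $\Gamma$. For each monic irreducible real polynomial $\psi\ne x$,
\[
A^n=\ker\psi(B_Z)^{2\beta}\oplus\operatorname{im}\psi(B_Z)^{2\beta}.
\]
Let $e_{Z,\psi}$ be the projection onto the first summand. It is a real polynomial in $B_Z$ without constant term, so it is a self-adjoint idempotent in $E_Z+E_Z^*$. Its rank is at most $4\beta$. For fixed $Z$ these idempotents are orthogonal, and their sum maps to the identity of $F_Z$ because $\chi(0)\ne0$.

\paragraph{These projections have polynomial norm:}
Let $\Omega((H',\Gamma),t)$ say that there exist $Z\in\mathcal Z$, homomorphisms $\iota,\pi$ with $\pi\iota=1_Z$, a monic irreducible $\psi\ne x$, and $v,w,y\in A^n$ such that
\[
|v|=1,\qquad |w|=t,\qquad \psi(B_Z)^{2\beta}w=0,\qquad v-w=\psi(B_Z)^{2\beta}y .
\]
This condition is local. For almost every $(H',\Gamma)$, the last two equations say that $w=e_{Z,\psi}v$. The function $f$ of Proposition \ref{smooth} is then the largest of the finitely many nonzero norms $\|e_{Z,\psi}\|$, and so it is finite.

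Apply the proposition with centre $(H,0)$ and $\sigma=c\eta/n$. If $c$ is small, Markov's inequality shows that, with probability at least $0.95$, we have $\|H'-H\|\le\eta$ and all matrices of the tuple have norm at most a fixed $L$. Take $t=(n/\eta)^C$ with $C$ so large that the bound in the proposition is at most $0.05$. Then with probability at least $9/10$ we also have $\|e_{Z,\psi}\|\le(n/\eta)^C$ for all $Z$ and $\psi$.

\paragraph{Making the projections for different $Z$ orthogonal:}
Choose one $Z$ for each $*$-simple factor of $E/\rad E$, and list the resulting nonzero $e_{Z,\psi}$ as $e_1,\dots,e_r$. Modulo $\rad E$ they are orthogonal with sum $1$. Taking traces gives $r\le n\dim A$.

The Harada--Sai lemma \cite[\S VI.1]{ARS} says that a composite of $2^\beta-1$ non-isomorphisms between indecomposable modules of length at most $\beta$ is zero. So $(\rad E)^\nu=0$ for $\nu=2^\beta$, which does not depend on $n$. Put
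\[
\Lambda=\sum_j je_j,\qquad R(z)=\sum_j\frac{e_j}{z-j},\qquad N(z)=1-(z-\Lambda)R(z).
\]
For $z\notin\{1,\dots,r\}$ we have $N(z)\in(\rad E)\otimes\C$, and therefore
\[
(z-\Lambda)^{-1}=R(z)\sum_{k<\nu}N(z)^k .
\]
Integrating over $|z-j|=1/2$ shows that the spectral projection $Q_j$ of $\Lambda$ at $j$ has norm at most $(n/\eta)^C$. The $Q_j$ are real polynomials in $\Lambda$, so they form a splitting in $E$. Finally, $Q_j-e_j$ lies in $\rad E$, so $Q_j$ has the same trace as $e_j$, and hence the same rank.
\end{proof}

The images of the $Q_j$ need not be free modules, so they need not be blocks of a matrix. The next lemma groups them into blocks.

\begin{lemma}\label{unitary}
For each $\beta'$ there are $b$ and $C$ with the following property. Let $(Q_i)$ be a splitting in $M_n(A)$ whose members have rank at most $\beta'$ and norm at most $\kappa$. Then there is a unitary $U$ with $\|U\|\le(2n\kappa)^C$ such that $U^*HU$ is block diagonal, with blocks of order at most $b$, whenever $H$ commutes with every $Q_i$.
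\end{lemma}
\begin{proof}
We build $U$ as a product of three unitary matrices. Let $r\le n\dim A$ be the number of the $Q_i$.

\paragraph{Removing the radical:}
Put $Y=\sum Q_i\bar Q_i\in1+M_n(J)$. Then $Q_iY=Y\bar Q_i$, and taking adjoints shows that $Y^*Y$ commutes with each $\bar Q_i$. The binomial series for $(Y^*Y)^{-1/2}$ stops after $\ell$ terms. So $U_1=Y(Y^*Y)^{-1/2}$ is unitary, has norm at most $(2n\kappa)^C$, and satisfies $U_1^*Q_iU_1=\bar Q_i$.

\paragraph{Making the idempotents self-adjoint for $\dagger$ as well:}
Put $T=\sum\bar Q_i^\dagger\bar Q_i$ and $T'=(T^*)^{-1}$. In the order given by $\dagger$ we have $1/r\le T\le r\kappa^2$. Since $*$ commutes with $\dagger$, it preserves this order, and so $0<T'\le r$. We have $T\bar Q_i=\bar Q_i^\dagger T$, and applying $*$ gives the same identity for $T'$.

Let $P=T(T^{-1}T')^{1/2}$ be the geometric mean of $T$ and $T'$. It is the unique positive solution of $PT^{-1}P=T'$, and it is symmetric and monotone in its two arguments \cite[Ch.~4]{Bha}. Hence $P\le r\kappa$. The map $X\mapsto(X^*)^{-1}$ preserves products and positivity and exchanges $T$ with $T'$, so $P^*=P^{-1}$. Since $T^{-1}T'$ commutes with $\bar Q_i$, we also have $P\bar Q_i=\bar Q_i^\dagger P$.

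Thus $U_2=P^{-1/2}$ is unitary with $\|U_2\|^2\le r\kappa$, and each $Q_i'=U_2^*\bar Q_iU_2$ is fixed by both $*$ and $\dagger$.

\paragraph{Grouping into blocks:}
The $Q'_i$ have entries in the subalgebra $S_0=\{x\in S:x^*=x^\dagger\}$. This is a finite-dimensional real $C^*$-algebra, so $S_0\cong\bigoplus_aM_{k_a}(\mathbb D_a)$ with the conjugate transpose. Each $Q_i'$ is thus a tuple of orthogonal projections in $\bigoplus_aM_{nk_a}(\mathbb D_a)$. Its vector of ranks lies in a finite set $\mathcal D$ of nonzero vectors depending only on $A$ and $\beta'$. The rank vectors of all the $Q'_i$ add up to $n\mathbf k$, where $\mathbf k=(k_a)$.

By Gordan's lemma, the nonnegative integer solutions $((m_{\mathbf d}),n')$ of
\[
\sum_{\mathbf d\in\mathcal D}m_{\mathbf d}\,\mathbf d=n'\mathbf k
\]
form a finitely generated monoid. Let $b$ be the largest $n'$ among its generators. We can then divide the $Q_i'$ into groups whose sums have rank vectors $n_j\mathbf k$ with $n_j\le b$. The coordinate projections onto consecutive blocks of orders $n_j$ have the same rank vectors. Choosing orthonormal bases over each $\mathbb D_a$ gives a unitary $U_3\in M_n(S_0)$, of norm $1$, which carries the coordinate projections to these sums. Take $U=U_1U_2U_3$.
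\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For part 1, apply Lemma \ref{unitary} to the splitting from Lemma \ref{split}, and put $D=U^*H'U$. Its entries lie in $I$ because $I$ is an ideal.

For part 2, let $n=p+q$ be prime with $p,q\ge1$. Then $p$ and $q$ are coprime, so no matrices of these orders are separated. The map of Lemma \ref{derivative} for this partition therefore has nowhere surjective derivative. By Sard's theorem its image is null. The image is semialgebraic, so it is nowhere dense. There are only finitely many choices of $p$.
\end{proof}

\section{Proving that $\gamma(A)$ is the exact exponent}

\subsection{The upper bound}

Extend $*$ linearly and $\dagger$ antilinearly to $M_n(S)\otimes\C$. Let $\mathfrak p=\Her_n(S)\otimes\C$ be the space fixed by $*$. It is closed under $\dagger$, under taking polynomials of an element, and under $(X,Y)\mapsto XYX$. Let $m\le n\dim A$ be the largest number of distinct eigenvalues of an element of $\mathfrak p$. Call an element \emph{regular} if it has $m$ distinct eigenvalues.

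\begin{lemma}\label{ball}
Let $0<\eta\le1/2$. Every element of $\Her_n(S)$ is within $\eta$ of some $M\in\Her_n(S)$ such that all elements of $\mathfrak p$ within $\rho=c\eta/n^7$ of $M$ are regular.
\end{lemma}
\begin{proof}
The Hankel determinant $\Delta(X)=\det(\tr X^{i+j})_{0\le i,j<m}$ is a polynomial of degree at most $m^2$ on $\mathfrak p$, and it is nonzero exactly at the regular elements. Use the entries of the real matrices $X_a$ as coordinates. Take the real cube of half-side $\tau=c\eta/n$ about the given element, and let $M$ maximise $|\Delta|$ on it.

By A.~A.~Markov's inequality for polynomials, each partial derivative multiplies the supremum on the cube by at most $m^4/\tau$. Taylor's formula then gives, for $W\in\mathfrak p$,
\[
|\Delta(M+W)-\Delta(M)|\le\bigl(e^{m^4|W|_1/\tau}-1\bigr)|\Delta(M)|.
\]
Here $|W|_1\le Cn^2\|W\|$ is the sum of the moduli of the coordinates. If $\|W\|\le\rho$, the right side is less than $|\Delta(M)|$.
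\end{proof}

\begin{lemma}\label{gaps}
Let $M$ be as above, with eigenvalues $\lambda_i$ and spectral projections $P_i$. Put $r_i=\rho\|P_i\|/8$. Then $M=\sum\lambda_iP_i$, every multiplicity is at most $\dim A$, and
\[
|\lambda_i-\lambda_k|\ge2r_i\quad(k\ne i),\qquad 2r_i\le\|M\|+\rho .
\]
\end{lemma}
\begin{proof}
Having all multiplicities at most $\dim A$ is a Zariski open condition on $\mathfrak p$, and $\diag(1,\dots,n)$ satisfies it. So it holds on a dense set. The multiplicities are constant near a regular element, so it holds at $M$.

\paragraph{We have $P_i\mathfrak pP_i=\C P_i$:}
Each $Y\in P_i\mathfrak pP_i$ has only one eigenvalue on the image of $P_i$. Otherwise $M(1-P_i)+tP_i+Y$ would have more than $m$ eigenvalues for large $t$. So the elements of trace zero in $P_i\mathfrak pP_i$ are nilpotent. Polarising $\tr Y^2=0$ shows that such a $Y$ is trace-orthogonal to all of them, and it is also trace-orthogonal to $P_i$. Hence $\tr(YY^\dagger)=\tr(YP_iY^\dagger P_i)=0$, and $Y=0$. This proves the claim, and in particular $MP_i=\lambda_iP_i$.

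\paragraph{A direction in which $\lambda_i$ moves at speed $\|P_i\|$:}
By the claim, $P_iP_i^\dagger P_i=\alpha P_i$ for a scalar $\alpha$. Multiplying by $P_i^\dagger$ shows that $\alpha=\|P_i\|^2$. Put $Y=P_i^\dagger/\|P_i\|$. For complex $|s|<\rho$, the eigenvalues of $M+sY$ are $m$ holomorphic functions $\lambda_k(s)$ which never meet, and
\[
\lambda_i'(0)=\tr(P_iY)/\tr P_i=\|P_i\|.
\]

\paragraph{The function $\lambda_i(s)$ is injective and omits the other $\lambda_k$:}
Applying $\dagger$ to the claim gives $Y\mathfrak pY=\C Y$. If $R=(z-M)^{-1}$ exists, then it lies in $\mathfrak p$, so $(RY)^2$ is a multiple of $RY$. Thus $RY$ has at most one nonzero eigenvalue, and the polynomial $s\mapsto\det(z-M-sY)$ has at most one distinct root. By Hurwitz's theorem, for every $z\in\C$ this polynomial either has at most one distinct root or vanishes identically.

Suppose that $z$ is an eigenvalue for two values of $s$. Then it is an eigenvalue for all $s$, so some $\lambda_k(s)$ is constantly equal to $z$. This $k$ is not $i$, so $\lambda_i(s)$ never equals $z$. It follows that $\lambda_i(s)$ is injective and never equals $\lambda_k$ for $k\ne i$.

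By Koebe's quarter theorem, the image of $\lambda_i(s)$ contains the open disc of radius $\rho\|P_i\|/4=2r_i$ about $\lambda_i$. This disc omits the other $\lambda_k$, and it lies in $|z|\le\|M\|+\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}, part 1]
Write $H=\bar H+N$, so that $N\in M_n(J)$ and $\|N\|\le2$. Apply Lemma \ref{ball} to $\bar H$, and put $H'=M+N$. Filtering $A^n$ by the powers of $J$ shows that $H'$ has the same eigenvalues and multiplicities as $M$. With $R=(z-M)^{-1}$, its spectral projection at $\lambda_i$ is
\begin{equation}\label{series}
\sum_{j=0}^{\ell-1}\frac1{2\pi\mathrm i}\oint_{|z-\lambda_i|=r_i}R(NR)^j\,dz .
\end{equation}
Lemma \ref{gaps} gives $r_i\le C$, and on this circle $|z-\lambda_k|\ge\max(r_i,r_k)$ for every $k$. Therefore
\[
\|R\|\le\sum_k\frac{\|P_k\|}{r_k}=\frac{8m}{\rho},\qquad\|(1-u)R\|\le\frac1{r_i}.
\]
The second bound holds because $(1-u)M$ is self-adjoint for $\dagger$.

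The $j$th term of \eqref{series} is thus at most $C(m/\rho)^{j+1}$. This suffices except for the term $j=\ell-1$ when $\gamma=\ell-1$. In that term, write each of the $\ell$ factors $R$ as $uR+(1-u)R$ and expand. The product containing only factors $uR$ vanishes, because $u(Ju)^{\ell-1}=0$. Every other product has a factor of norm at most $1/r_i$, which cancels the length of the circle. So this term is at most $C(m/\rho)^{\ell-1}$. Finally, $m/\rho\le Cn^8/\eta$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{sharp}, part 2]
Here the order of the matrix is fixed as $\eta\to0$, and constants may depend on it.

\paragraph{The case $\gamma=\ell-1$:}
If $\ell=1$ there is nothing to prove, since $\kappa\ge1$. Otherwise choose small $a_1,\dots,a_{\ell-1}\in J$ with product $a\ne0$. Let $N\in\Her_\ell(J)$ have the $a_j$ on its superdiagonal, their adjoints on its subdiagonal, and zeros elsewhere. Put $\Lambda=\diag(0,1,\dots,\ell-1)$ and $H=L\eta\Lambda+N$, where $L$ is a large constant.

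Any $H'$ within $\eta$ of $H$ equals $L\eta(\Lambda+W)+N'$, where $W\in M_\ell(S)$, $N'\in M_\ell(J)$, $\|W\|\le1/L$ and $\|N'-N\|\le2\eta$. The sum of its spectral projections inside $|z|=L\eta/2$ is
\[
\sum_{j=0}^{\ell-1}(L\eta)^{-j}\frac1{2\pi\mathrm i}\oint_{|w|=1/2}R(N'R)^j\,dw,\qquad R=(w-\Lambda-W)^{-1}.
\]
When $W=0$ and $N'=N$, the coefficient of $(L\eta)^{-(\ell-1)}$ has top right entry $\pm a/(\ell-1)!$. By continuity, this coefficient stays bounded away from zero for $L$ fixed and large and $\eta$ small. The other coefficients are bounded. The sum therefore has norm at least $c\eta^{-(\ell-1)}$. It is a sum of at most $\ell\dim A$ spectral projections, so $\kappa(H')\ge c\eta^{-(\ell-1)}$.

\paragraph{The case $\gamma=\ell$:}
In an indefinite factor of $S$, the automorphism $x\mapsto(x^*)^\dagger$ has order two. So there is an $x\ne0$ with $x^*=-x^\dagger$. The element $y=(x^\dagger x)^{1/2}$ is self-adjoint, and the column $v=(x,y)^T$ satisfies $v^*v=0$. Let $f_0\in M_2(S)$ be the $\dagger$-orthogonal projection onto the range of $vv^\dagger$. It is $v$ times a row, so $f_0^*f_0=0$. Applying $\dagger$ gives $f_0f_0^*=0$.

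Let $f\in M_k(S)$ be the direct sum of the matrices $f_0$ and $f_0^*$ over all indefinite factors. This idempotent satisfies $f^*f=ff^*=0$, and it generates the ideal $M_k(uS)$ of $M_k(S)$. Since $u(Ju)^{\ell-1}\ne0$, there are $a_1,\dots,a_{\ell-1}\in fM_k(J)f$ with $fa_1\cdots a_{\ell-1}\ne0$.

Take a large integer $d$. Let $X$ be the $d\ell\times d\ell$ block matrix whose only nonzero blocks lie on the superdiagonal and read
\[
\underbrace{f,\dots,f}_{d-1},\ a_1,\ \underbrace{f,\dots,f}_{d-1},\ a_2,\ \dots,\ a_{\ell-1},\ \underbrace{f,\dots,f}_{d-1}.
\]
Let $H$ be $X+X^*$ scaled to norm $1$, and put $e=d\ell-1$. Since $XX^*=X^*X=0$, we have $\bar H^d=0$ and $H^e\ne0$.

Let $H'$ be within $\eta$ of $H$, with multiplicities at most $b$. The $d$th power of its $S$-part is $O(\eta)$, so each eigenvalue $\lambda$ is $O(\eta^{1/d})$. The spectral projections $P_\lambda$ satisfy $(H'-\lambda)^bP_\lambda=0$, and so for $e\ge b$,
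\[
(H')^e=\sum_\lambda\sum_{j<b}\binom ej\lambda^{e-j}(H'-\lambda)^jP_\lambda .
\]
For small $\eta$, the left side is bounded away from zero. The right side has norm at most $C\kappa(H')\eta^{(e-b)/d}$. Hence $\kappa(H')\ge c\eta^{-\ell+(b+1)/d}$. Choose $d$ with $(b+1)/d<\ell-\gamma'$.
\end{proof}

\section{Numerical spectral theorems for $Cl_{p,q,r}(\R)$, with any involution}

The exact theorems of \cite{G22} concern at most one nilpotent generator and particular involutions. The approximate theory needs neither restriction.

\begin{corollary}
Let $A=Cl_{p,q,r}(\R)$ with $r\ge1$, equipped with any involution, and let $J$ be its radical.
\begin{enumerate}
\item $(A,A)$ has a numerical spectral theorem.
\item $(A,J)$ has a numerical spectral theorem if and only if $r=1$.
\item $\gamma(A)=r+1$ if $A/J$ has no definite factor, and $\gamma(A)=r$ otherwise.
\end{enumerate}
\end{corollary}
\begin{proof}
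Item 1 is part of Corollary \ref{list}. For the rest, recall that $J$ is generated by the $r$ nilpotent generators. So $A/J=Cl_{p,q,0}(\R)$, $\ell=r+1$, and $\dim J/J^2=r\dim A/J$.

If $r=1$, with nilpotent generator $\delta$, then $J=\delta A=A\delta$, and hence $J=\delta^*A$. So $\left(\begin{smallmatrix}0&\delta\\ \delta^*&0\end{smallmatrix}\right)$ and $(0)$ are separated. Conversely, if $K$ and $K'$ have entries in $J$, then $KY-YK'$ modulo $J^2$ depends only on $Y$ modulo $J$. Separated matrices can therefore exist only if $\dim J/J^2\le\dim A/J$. This proves item 2.

If no factor is definite, then $u=1$ and $\gamma=\ell$. If all are definite, then $u=0$ and $\gamma=\ell-1$. In the remaining case $A/J$ has two simple factors, $p+q$ is odd, and $u\equiv(1\pm\omega)/2$ modulo $J$, where $\omega$ is the product of the invertible generators. Each nilpotent generator anticommutes with $\omega$, so $uJu\subseteq J^2$. Thus $u(Ju)^r\subseteq J^{2r}=0$, and $\gamma=r$.
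\end{proof}

\end{document}
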